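# A Sampling Theorem up to a Change of Coordinates for Smooth Nonlinear Systems on Compact State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyquist-type theorem of Zeng et al. identifies a continuous-time nonlinear system from sampled data when a suitable Koopman invariant subspace is available. Without one, exact identification can fail at every sampling period. We prove that under fast enough sampling the only ambiguity is a change of coordinates. The candidate vector fields obey prescribed bounds on $r\ge10$ derivatives. They are tangent to a closed manifold, or enter a compact region with a prescribed margin. Nothing else is assumed about their dynamics or spectra. We show that: 1) below a sampling period inversely proportional to a bandwidth of the class, systems with the same sampled map are $C^{r-5}$ conjugate; 2) in that range, an error $\delta$ in the sampled map gives an error $O(\delta^{(r-5)/(r-2)})$ in the vector field, after a change of coordinates; 3) at any sampling period, the aliases in the class form finitely many conjugacy classes; and 4) the Nyquist bound $\pi/\omega$ remains valid, up to conjugacy, when a fixed finite dictionary that immerses the state space is sufficiently close to invariant.

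**Index Terms.** System identification, sampling period, system aliasing, smooth conjugacy, Koopman operator.

## I. Introduction

Full-state measurements of a continuous-time (CT) system $\dot x=f(x)$, taken with period $T_s$, reveal at best the map that advances the state by $T_s$. Different vector fields can share this map, a phenomenon called system aliasing. A sampling theorem should say how fast to sample and what the data then determine.

Zeng, Yue, Mauroy, Gonçalves and Yuan [1] gave such a theorem for systems with a Koopman invariant subspace on which the generator is bounded and determines $f$. Their critical period is $\pi/\omega$, where $\omega$ bounds the imaginary part of the spectrum. The competing models are generators on that same subspace. In a nonparametric problem no such common subspace is available, and distinct aliases can then exist however fast one samples.

The aim here is a sampling theorem that needs no invariant subspace. We work on a closed manifold or a compact trapping region, with a class of vector fields bounded in $C^r$, $r\ge10$, and uniformly transverse to the boundary if there is one. Below a period that is uniform over the class, the sampled map determines the CT flow up to conjugacy, with a Hölder error bound (Theorem 1). Resonant, multistable and chaotic systems are all covered.

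For linear systems, aliasing is governed by the matrix logarithm [2]. The Koopman argument of [1] was carried over to signals in [3], again with a bounded generator. For general nonlinear systems, averaging and finite differences associate a vector field with a near-identity map, with an error that is exponentially small in the analytic case [4], [5]. Zhu et al. [6] prove related bounds for learned models and give a resonant example of non-uniqueness. These bounds leave a residual at fixed $T_s$, even with perfect data. They therefore do not show that two aliases have the same long-time dynamics. The exponential map of a diffeomorphism group is in fact known not to be locally injective [7].

The closest rigidity results are those of Palais [8] and Grove and Karcher [9]: nearby actions of a compact group are conjugate. They apply to periodic flows, and use averaging over a compact group, which a general flow does not generate. Our proof is a Newton iteration of Nash–Moser type [10]. The usual smoothing operators would destroy the equality of the sampled maps, so we replace them by switching between the two flows. Working with finite compositions of the given maps is in the spirit of the commutator iterations of Ghys [11].

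Section II formulates the problem, and Section III constructs the switching step. Section IV proves the general sampling theorems. Section V treats approximately invariant Koopman subspaces. Section VI gives examples, and Section VII concludes.

### A. Notations

The flow of $f$ is $S_f^t$, so $S_f^{-1}$ is its map at time $-1$. We write
$$h^*g=(Dh)^{-1}\,g\circ h,\qquad [f,g]=Dg\,f-Df\,g.$$
The symbol $\|\cdot\|_k$ denotes the $C^k$ norm on the state space $\mathcal M$, or on the stated domain. For a map $P$, put $\langle P\rangle_k=1+\|P-\mathrm{id}\|_k$. For a flow, $\langle S_f\rangle_k$ is one plus the $C^k$ norm of $(t,x)\mapsto S_f^t(x)-x$ on $[0,1]\times\mathcal M$.

## II. Problem Formulation

### A. A motivating example

Let a rod of unit length rotate according to $\dot\vartheta=\omega$, and suppose that $\omega T_s=2\pi/m$ for a positive integer $m$. Compare it with
$$\dot\vartheta=\frac{\omega}{1+\sigma\cos m\vartheta},\qquad 0<\sigma<1. \tag{1}$$
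Along (1), the angle $h(\vartheta)=\vartheta+(\sigma/m)\sin m\vartheta$ grows at rate $\omega$. Since $h$ commutes with rotation by $2\pi/m$, both systems have this rotation as their sampled map.

There are $m$ samples per revolution, and $m$ is arbitrary. Moreover, (1) tends to the uniform rotation in $C^\infty$ as $\sigma\to0$. Neither fast sampling nor smoothness bounds remove this classical ambiguity [7]. However, (1) is the same rotation written in another coordinate. In contrast, the familiar alias $\omega-2\pi/T_s$ generally has a different period. We will show that fast sampling leaves only aliases of the first kind.

### B. Definitions

**Assumption 1 (State space).** The set $\mathcal M\subset\mathbb R^n$ is compact and connected. It is either (i) a $C^\infty$ submanifold without boundary, or (ii) the closure of an open set with $C^\infty$ boundary and outward unit normal $\nu$.

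A vector field is *admissible* if it is tangent to $\mathcal M$ in case (i), or points strictly inward along $\partial\mathcal M$ in case (ii). Its forward flow then preserves $\mathcal M$.

**Definition 1 (Aliasing space).** Fix an integer $r\ge10$, a speed $V>0$, a length $\ell\in(0,1]$ and a margin $\kappa\in(0,1]$, with $\kappa=1$ in case (i). The space $\mathscr I$ consists of the compactly supported admissible $C^r$ vector fields on $\mathbb R^n$ such that
$$|D^kf|\le V\ell^{-k}\quad(0\le k\le r),\qquad f\cdot\nu\le-\kappa V\ \text{ on }\partial\mathcal M. \tag{2}$$
The second condition is void in case (i). The *bandwidth* of $\mathscr I$ is $\Omega=V/\ell$.

Every admissible $C^r$ field belongs to such a space after a cutoff away from $\mathcal M$.

**Definition 2 (System aliasing).** The *sampled discrepancy* of $f$ and $g$ is
$$\delta(f,g)=\|S_f^{T_s}-S_g^{T_s}\|_0 .$$
The field $g$ is an *alias* of $f$ if $\delta(f,g)=0$ and $g\ne f$ somewhere on $\mathcal M$.

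**Definition 3 (Conjugacy).** A *change of coordinates* is a $C^{r-5}$ diffeomorphism $h$ of $\mathbb R^n$ with $|Dh-I|\le1/2$, and with $h(\mathcal M)=\mathcal M$ in case (i).

The *basin* of $f$ is $\mathcal B_f=\bigcup_{t\ge0}S_f^{-t}(\mathcal M)$, which equals $\mathcal M$ in case (i). The systems $f$ and $g$ are *conjugate* if a $C^{r-5}$ diffeomorphism $H:\mathcal B_f\to\mathcal B_g$ satisfies $H\circ S_f^t=S_g^t\circ H$ for all $t$.

**Definition 4 (Critical sampling period).** The critical period $T_\gamma$ of $\mathscr I$ is the supremum of the numbers $T$ such that, for every $T_s<T$, any two members of $\mathscr I$ with the same sampled map are conjugate.

## III. Analysis of System Aliasing Using Switched Flows

Given two nearby systems, we pass from one to the other during a single sampling period. The resulting transition map conjugates them up to their sampled discrepancy and a quadratic error. If the passage is made by finitely many switches, the transition map is a composition of the two flows. It then loses no derivatives, and it commutes with a common sampled map.

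### A. Normalization and basic estimates

Measure time in units of $T_s$ and length in units of $\ell$. Then $T_s=\ell=1$, and (2) holds with $V$ replaced by $a=\Omega T_s$. Throughout this section $f\in\mathscr I$ and $a\le\Lambda$.

Constants $C$ depend only on the original $\mathcal M$, on $r$ and on $\Lambda$. For $s>r$, constants $C_s$ may also depend on $s$ and on the $C^s$ norms of the given members of $\mathscr I$. The constant $C_r$ is of the first kind.

We use two standard facts. There is a linear extension operator $E$ from $\mathcal M$ to compactly supported functions on $\mathbb R^n$ that is bounded in every $C^k$ norm [12]. Also, for $i\le k\le j$ with $i<j$,
$$\|\phi\|_k\le C_j\,\|\phi\|_i^{(j-k)/(j-i)}\,\|\phi\|_j^{(k-i)/(j-i)} \tag{3}$$
on $\mathbb R^n$, $\mathcal M$ and $[0,1]\times\mathcal M$ [13, Appendix A]. The constants depend only on the size and derivative bounds of local charts and collars. Dilating $\mathcal M$ by $1/\ell\ge1$ does not worsen these bounds, so the constants are independent of $\ell$.

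Fix $s\ge r$ and $\lambda\ge1$. We say that a $C^s$ map or flow $P$ has *scale* $\lambda$ if
$$\langle P\rangle_k\le C_s\lambda^{k-1},\qquad 1\le k\le s.$$
By (3), it suffices to check $k=1$ and $k=s$.

**Lemma 1 (Compositions).**

(a) If $P$ and $Q$ have scale $\lambda$, so does $P\circ Q$.

(b) Suppose that $P:\mathcal M\to\mathcal M$ and $P\circ Q$ have scale $\lambda$, that $Q$ is continuous, and that $|(DP)^{-1}|\le C$. Then $Q$ is $C^s$ and has scale $\lambda$.

(c) Let $P_1,\dots,P_m:\mathcal M\to\mathcal M$ satisfy $\sum_i\|P_i-\mathrm{id}\|_k\le C_s\lambda^{k-1}$ for $1\le k\le s$. Then $P_m\circ\dots\circ P_1$ has scale $\lambda$, with a constant independent of $m$.

*Proof.* The bounds of order zero follow from the triangle inequality. In local charts,
$$D^k(P\circ Q)=DP\,D^kQ+R_k,$$
where $R_k$ is a sum of terms $D^jP[D^{k_1}Q,\dots,D^{k_j}Q]$ with $j\ge2$ and $k_1+\dots+k_j=k$. If $|D^iQ|\le C_s\lambda^{i-1}$ for $1\le i<k$, then
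$$|R_k|\le C_s\sum_{j=2}^k|D^jP|\,\lambda^{k-j}. \tag{4}$$
This proves (a). In (b), $Q$ is $C^s$ by the inverse function theorem, and we solve for $D^kQ$ by induction on $k$.

For (c), extend $P_i$ to $\mathbb R^n$ as $\mathrm{id}+E(P_i-\mathrm{id})$, and put $Q_i=P_i\circ\dots\circ P_1$. We have
$$\prod_i\big(1+C\|P_i-\mathrm{id}\|_1\big)\le C_s,$$
which settles $k=1$. Suppose that the bounds of order less than $k$ hold for all $Q_i$. Then (4) gives
$$\sup|D^kQ_i|\le\big(1+C\|P_i-\mathrm{id}\|_1\big)\sup|D^kQ_{i-1}|+C_s\sum_{j=2}^k\|P_i-\mathrm{id}\|_j\,\lambda^{k-j}.$$
The last terms sum over $i$ to at most $C_s\lambda^{k-1}$. Iterating in $i$ completes the induction. ∎

The next lemma shows what the sampled map controls.

**Lemma 2 (Averaged error).** Let $v$ be an admissible $C^2$ field on $\mathcal M$, and let $u=v-f$ satisfy $\|u\|_1\le1$. Then
$$\Big\|\int_0^1(S_f^t)^*u\,dt\Big\|_0\le C\big(\delta(f,v)+\|u\|_0\|u\|_1\big).$$

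*Proof.* Extend $u$ by $E$, and $v$ as $f+Eu$. For $x\in\mathcal M$, the curve $\xi(t)=S_f^{-t}(S_v^t(x))$ solves $\dot\xi=((S_f^t)^*u)(\xi)$. For $0\le t\le1$, this field is bounded by $C\|u\|_0$ and has Lipschitz constant at most $C\|u\|_1$. Hence
$$\Big|\xi(1)-x-\int_0^1((S_f^t)^*u)(x)\,dt\Big|\le C\|u\|_0\|u\|_1 .$$
Finally, $|\xi(1)-x|\le C\delta(f,v)$ because $S_f^{-1}$ is Lipschitz. ∎

### B. A switching signal

The first assertion below is a case of the classical Markov moment problem [14].

**Lemma 3 (Bang-bang ramp).** For each integer $N\ge1$ there is a function $\chi_N:[0,1]\to\{0,1\}$, with at most $N$ switches, such that $\chi_N(t)-t$ is orthogonal to all polynomials of degree less than $N$. Consequently,
$$\Big|\int_0^1(t-\chi_N(t))\,\phi(t)\,dt\Big|\le CN^{2-r}\|\phi\|_{C^{r-2}[0,1]}. \tag{5}$$

*Proof.* Minimize
$$J(q)=\int_0^1\big(\max\{q(t),0\}-t\,q(t)\big)\,dt$$
over monic polynomials $q$ of degree $N$. A minimizer exists, since $J(q)\ge\int_0^1\min\{t,1-t\}\,|q|\,dt$. It has at most $N$ zeros. By dominated convergence, the derivative of $J$ at the minimizer, in the direction of a polynomial $w$ of degree less than $N$, is $\int_0^1(\mathbf 1_{q>0}-t)\,w\,dt$. This derivative vanishes. Take $\chi_N=\mathbf 1_{q>0}$, disregarding isolated points.

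Jackson's theorem [15] gives a polynomial of degree less than $N$ within $CN^{2-r}\|\phi\|_{C^{r-2}}$ of $\phi$ in the uniform norm. This yields (5). ∎

### C. One switching step

Let $v$ be an admissible $C^{r-1}$ field on $\mathcal M$ whose flow is $C^r$ on $[0,1]\times\mathcal M$. Let $u=v-f$ satisfy $\|u\|_1\le1$. Denote by $W_t$ the transition map, from time $0$ to time $t$, of
$$\dot x=f(x)+\chi_N(t)\,u(x). \tag{6}$$
Put $W=W_1$ and $v^+=W^*v$. Since (6) follows either $f$ or $v$ at each time,
$$W=P_m\circ\dots\circ P_1,\qquad P_i\in\{S_f^{\tau_i},S_v^{\tau_i}\},\qquad \sum_i\tau_i=1,\qquad m\le N+1. \tag{7}$$
All $\tau_i$ are positive, so $W$ maps $\mathcal M$ into itself. By Grönwall's inequality, every consecutive block of (7) is bi-Lipschitz with constant $C$.

**Lemma 4 (Switching step).** We have $\|W-S_v^1\|_0\le C\|u\|_0$ and
$$\|v^+-f\|_0\le C\big(\delta(f,v)+\|u\|_0\|u\|_2+N^{2-r}\langle S_v\rangle_r\big). \tag{8}$$
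Let $s\ge r$ be such that $f$ and the flow of $v$ are $C^s$. Then $\langle W\rangle_s\le C_sN\langle S_v\rangle_s$. If $v^+$ is admissible, then also
$$\langle S_{v^+}\rangle_s\le C_sN\langle S_v\rangle_s,\qquad \delta(f,v^+)\le CN\,\delta(f,v). \tag{9}$$

*Proof. The new error.* Extend $u$ by $E$. Grönwall's inequality gives the bound on $W-S_v^1$, as well as
$$\|W_t-S_f^t\|_0\le C\|u\|_0,\qquad \|DW_t-DS_f^t\|_0\le C\|u\|_1 .$$
Therefore every $C^1$ field $y$ satisfies
$$\|W_t^*y-(S_f^t)^*y\|_0\le C\big(\|u\|_1\|y\|_0+\|u\|_0\|y\|_1\big). \tag{10}$$

Between switches, $\frac d{dt}W_t^*y=W_t^*[f+\chi_Nu,\,y]$. Differentiate $W_t^*(f+tu)$, as in Moser's path method [16], and integrate. This gives
$$v^+-f=\int_0^1W_t^*u\,dt+\int_0^1(t-\chi_N(t))\,W_t^*[f,u]\,dt .$$
By (10), replacing $W_t$ with $S_f^t$ costs at most $C(\|u\|_1^2+\|u\|_0\|u\|_2)$. By (3), this is at most $C\|u\|_0\|u\|_2$.

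Lemma 2 now bounds the first integral. For the second, apply (5) to $\phi(t)=((S_f^t)^*[f,u])(x)$. Each time derivative adds one bracket with $f$. Since $v=\partial_tS_v^t|_{t=0}$, we obtain
$$\|\phi\|_{C^{r-2}}\le C\|u\|_{r-1}\le C\langle S_v\rangle_r .$$
This proves (8).

*High derivatives.* Put $B=\langle S_v\rangle_s$ and $\lambda=(NB)^{1/(s-1)}$. The factors in (7) satisfy $\|P_i-\mathrm{id}\|_1\le C\tau_i$ and $\|P_i-\mathrm{id}\|_s\le C_sB$. For $1\le k\le s$, let $\beta=(k-1)/(s-1)$. By (3) and Hölder's inequality,
$$\sum_i\|P_i-\mathrm{id}\|_k\le C_sB^\beta\sum_i\tau_i^{1-\beta}\le C_s(mB)^\beta\le C_s\lambda^{k-1}.$$
By Lemma 1(c), $W$ has scale $\lambda$, so $\langle W\rangle_s\le C_sNB$.

The flow of $v$ has scale $\lambda$ too. If $v^+$ is admissible, uniqueness of solutions gives
$$W\circ S_{v^+}^t=S_v^t\circ W,\qquad t\ge0. \tag{11}$$
Lemma 1(a) and (b) then give the first bound in (9).

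*The sampled map.* Write $F=S_f^1$, $G=S_v^1$ and $\delta=\delta(f,v)$. Each $P_i$ commutes with $F$ or with $G$, so $\|F\circ P_i-P_i\circ F\|_0\le C\delta$. Move $F$ through (7) one factor at a time. The uniform Lipschitz bound on the blocks gives
$$\|F\circ W-W\circ F\|_0\le CN\delta .$$
By (11), $W\circ S_{v^+}^1=G\circ W$, which is within $\delta$ of $F\circ W$. Since $W$ is bi-Lipschitz, $\|S_{v^+}^1-F\|_0\le CN\delta$. ∎

## IV. Sampling Theorem for Systems Without Invariant Subspaces

### A. Conjugacy of nearby aliases

Statements in this section are in the original units, and proofs are in normalized units. Put
$$\theta=\frac{r-5}{r-2}.$$

**Proposition 1 (Local rigidity).** For every $\Lambda>0$ there are $\eta\in(0,1)$ and $C$, depending only on $\mathcal M$, $r$ and $\Lambda$, with the following property. Let $\Omega T_s\le\Lambda$, and let $f,g\in\mathscr I$ satisfy $\|f-g\|_0\le\eta\kappa V$. Then there is a change of coordinates $h$ with $\|h-\mathrm{id}\|_0\le CT_s\|f-g\|_0$ and
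$$\|h^*g-f\|_0\le C\,\frac{\ell}{T_s}\Big(\frac{\delta(f,g)}{\ell}\Big)^{\theta}. \tag{12}$$
If $\delta(f,g)=0$, then $h|_{\mathcal M}$ extends to a conjugacy of $f$ and $g$. If $f$ and $g$ are $C^\infty$, so are $h$ and this conjugacy.

*Proof.* Let $\delta=\delta(f,g)$ and $\varepsilon=\|f-g\|_0$, so that $\varepsilon\le\eta\kappa a$. If $\varepsilon=0$, take $h=\mathrm{id}$ and go to Step 5. Otherwise set
$$p=\frac{r-5}{3}\ge\frac53,\qquad B_0=\varepsilon^{-1/p},\qquad B_{j+1}=B_j^{3/2},\qquad N_j=\big\lfloor B_j^{1/2}/C_1\big\rfloor .$$
The constant $C_1\ge1$ is chosen first. We then take $\eta$ small, which makes $B_0\ge(\eta\Lambda)^{-1/p}$ as large as needed. In particular, $N_j\ge B_j^{1/2}/(2C_1)\ge1$.

Start with $g_0=g|_{\mathcal M}$ and $h_0=\mathrm{id}$. Let $W^{(j)}$ be the map of Lemma 4 for $v=g_j$ and $N=N_j$. Define
$$g_{j+1}=(W^{(j)})^*g_j,\qquad h_{j+1}=S_g^{-1}\circ h_j\circ W^{(j)} .$$
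Each $h_j$ maps $\mathcal M$ into $\mathbb R^n$, and into $\mathcal M$ in case (i). Since $S_g^{-1}$ preserves $g$,
$$Dh_j\,g_j=g\circ h_j . \tag{13}$$
Write $\varepsilon_j=\|g_j-f\|_0$.

*Step 1: The induction.* At stage $j$ we require
$$\varepsilon_j\le B_j^{-p},\qquad \langle S_{g_j}\rangle_r\le B_j,\qquad \delta(f,g_j)\le B_j\delta, \tag{14}$$
and, for all $i<j$,
$$\|h_{i+1}-h_i\|_0\le C_1B_i^{-p},\qquad \langle h_{i+1}\rangle_r\le B_{i+1}. \tag{15}$$
These conditions hold at stage $0$. The first bound in (14) gives $\varepsilon_j\le\varepsilon<\kappa a$, so it guarantees that $g_j$ is admissible.

Assume stage $j$. Since $r-5=3p$, (3) and (15) give
$$\|h_{i+1}-h_i\|_{r-5}\le CC_1B_i^{-5p/r+9p/(2r)}=CC_1B_i^{-p/(2r)}. \tag{16}$$
For small $\eta$, summing over $i<j$ yields $\langle h_j\rangle_1\le2$.

Next, $\|g_j-f\|_{r-1}\le CB_j$ and $2(p+1)/(r-1)<2/3$. Hence (3) gives
$$\|g_j-f\|_2\le CB_j^{-p+2/3}\le1, \tag{17}$$
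and Lemma 4 applies.

By (13), $h_j=S_g^{-1}\circ h_j\circ S_{g_j}^1$. Comparing this with the definition of $h_{j+1}$, we get
$$\|h_{j+1}-h_j\|_0\le C\|W^{(j)}-S_{g_j}^1\|_0\le C\varepsilon_j .$$
Lemmas 1(a) and 4 give $\langle h_{j+1}\rangle_r\le CN_jB_j$. Neither these two constants nor those in (9) with $s=r$ depend on $C_1$. Choose $C_1$ larger than all of them. Then (15) holds for $i=j$.

By (17), the last two terms in (8) are bounded by constant multiples of
$$B_j^{-2p+2/3}\le B_j^{-1/6}B_{j+1}^{-p}\qquad\text{and}\qquad B_j^{2-r/2}=B_j^{-1/2}B_{j+1}^{-p}.$$
For small $\eta$ it follows that
$$\varepsilon_{j+1}\le C_2B_j\delta+\tfrac12B_{j+1}^{-p}. \tag{18}$$
If $C_2B_j\delta\le\frac12B_{j+1}^{-p}$, the first bound in (14) holds at stage $j+1$. Thus $g_{j+1}$ is admissible, and (9) gives the other two bounds. Otherwise we stop.

*Step 2: The case $\delta>0$.* The iteration stops at some stage $j$. There $\varepsilon_{j+1}\le2C_2B_j\delta$ by (18), while $\varepsilon_j\le B_j^{-p}$. Since $p/(p+1)=\theta$,
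$$\min\{\varepsilon_j,\varepsilon_{j+1}\}\le\varepsilon_j^{1/(p+1)}\,\varepsilon_{j+1}^{p/(p+1)}\le(2C_2\delta)^\theta .$$
Let $h$ be $h_j$ or $h_{j+1}$, whichever has the smaller error.

*Step 3: The case $\delta=0$.* The iteration never stops. By (16), $h_j$ converges in $C^{r-5}$ to a map $h$. Since $g_j\to f$ uniformly, (13) gives $Dh\,f=g\circ h$ on $\mathcal M$.

*Step 4: Smoothness.* Suppose that $f$ and $g$ are $C^\infty$. Every $h_j$ is then $C^\infty$, so only the case $\delta=0$ needs an argument.

Fix $s\ge r$ and let $b_j=\max\{\langle S_{g_j}\rangle_s,\langle h_j\rangle_s\}$. Lemmas 1 and 4 give $b_{j+1}\le C_sB_j^{1/2}b_j$, so $b_j\le C_s^{\,j}\,b_0B_j$. As $B_j$ grows doubly exponentially, $b_j\le B_j^2$ for all large $j$. For such $j$ and $k\le s$, (3) gives
$$\|h_{j+1}-h_j\|_k\le C_sB_j^{-p+(p+3)k/s}.$$
For each $k$, the exponent is negative when $s$ is large. Thus $h_j$ converges in every $C^k$.

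*Step 5: Extension.* In all cases, (15) and (16) give
$$\|h-\mathrm{id}\|_0\le C\varepsilon,\qquad \|h-\mathrm{id}\|_{r-5}\le C\varepsilon^{1/(2r)} .$$
Extend $h$ as $\mathrm{id}+E(h-\mathrm{id})$. For small $\eta$ it satisfies $|Dh-I|\le1/2$, so it is a diffeomorphism of $\mathbb R^n$. In case (i), $h(\mathcal M)$ is open and closed in $\mathcal M$, hence equals $\mathcal M$. Thus $h$ is a change of coordinates, and Steps 2 and 3 prove (12).

It remains to construct the conjugacy in case (ii) when $\delta=0$. For $x\in\mathcal B_f$, put $H(x)=S_g^{-t}(h(S_f^t(x)))$, where $t$ is any time with $S_f^t(x)\in\mathcal M$. This does not depend on $t$. It defines a diffeomorphism from $\mathcal B_f$ onto $\bigcup_{t\ge0}S_g^{-t}(h(\mathcal M))$ that intertwines the flows.

Let $d$ be the signed distance to $\partial\mathcal M$, negative inside. By (2), $g\cdot\nabla d\le-\kappa a/2$ on a collar $|d|\le c_0\kappa$, where $c_0\in(0,1/2]$ depends only on $\mathcal M$. So every trajectory of $g$ that meets $\{d\le c_0\kappa\}$ enters $\{d\le-c_0\kappa\}$.

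For small $\eta$, the map $h$ moves points by at most $C\eta\Lambda\kappa\le c_0\kappa$. Both $\mathcal M$ and $h(\mathcal M)$ therefore lie between these two sets. Hence the image of $H$ is $\mathcal B_g$. ∎

### B. Main theorems

Fast sampling forces the closeness required in Proposition 1.

**Theorem 1 (The critical sampling period).** Under Assumption 1 and for $r\ge10$, there are $c,C>0$, depending only on $\mathcal M$ and $r$, such that
$$\boxed{\,T_\gamma\ \ge\ T_0:=\frac{c\,\kappa^{1/r}}{\Omega}\,}$$
More precisely, let $T_s\le T_0$, let $f,g\in\mathscr I$, and put $\delta=\delta(f,g)$.

1. There is a change of coordinates $h$ such that
$$\|h^*g-f\|_0\le C\,\frac{\ell}{T_s}\Big(\frac\delta\ell\Big)^{\theta},\qquad \|h-\mathrm{id}\|_0\le C\big(\delta+\ell\,(\Omega T_s)^{r+1}\big).$$
2. If $\delta=0$, then $f$ and $g$ are conjugate. The conjugacy is $C^\infty$ if $f$ and $g$ are $C^\infty$.

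*Proof.* Take $\eta$ from Proposition 1 with $\Lambda=1$, and assume $a\le1/2$. The curve $t\mapsto S_f^t(x)$ has derivative of order $r+1$ bounded by $Ca^{r+1}$. Differentiate its Lagrange interpolant through $t=0,\dots,r$ at $t=0$, as in [5]. This gives
$$\Big|f(x)-\sum_{i=0}^r\alpha_iS_f^i(x)\Big|\le Ca^{r+1},$$
where the $\alpha_i$ depend only on $r$. The same holds for $g$. Since $\|S_f^i-S_g^i\|_0\le C\delta$ for $i\le r$,
$$\|f-g\|_0\le C_3(\delta+a^{r+1}). \tag{19}$$

Choose $c\le1/2$ with $C_3c^r\le\eta/2$. Then $C_3a^{r+1}\le\eta\kappa a/2$. If $\|f-g\|_0\le\eta\kappa a$, which is always so when $\delta=0$, apply Proposition 1 and (19).

Otherwise (19) gives $\|f-g\|_0\le2C_3\delta$. Since $\delta\le2a\le1$, the identity map satisfies the first assertion. ∎

**Remark 1.** Estimate (19), in the measured coordinates, has a residual that does not vanish with $\delta$. The change of coordinates removes it. No small-divisor condition is involved.

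**Remark 2.** In case (i), composition with the conjugacy intertwines the two Koopman semigroups on $C^k(\mathcal M)$ for $k\le r-5$. Within $\mathscr I$ and for $T_s\le T_0$, the sampled map therefore determines the generator up to similarity, whether or not it is bounded. In particular it determines the point, continuous and residual spectra. Moreover, $h|_{\mathcal M}$ is a $C^1$ limit of finite compositions of the two flows. It thus preserves every first integral, volume form or symplectic form that both flows preserve.

**Corollary 1 (Finitely many noisy snapshots).** Let $T_s\le T_0$. Suppose that every point of $\mathcal M$ is within $\zeta$ of one of $x_1,\dots,x_K\in\mathcal M$. Let $f,g\in\mathscr I$ both fit data $y_i$ within $\mu$, that is, $|y_i-S_f^{T_s}(x_i)|\le\mu$ and $|y_i-S_g^{T_s}(x_i)|\le\mu$ for all $i$. Then some change of coordinates satisfies
$$\|h^*g-f\|_0\le C\,\frac\ell{T_s}\Big(\frac\mu\ell+\Big(\frac\zeta\ell\Big)^r\Big)^\theta .$$

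*Proof.* The function $e=S_f^1-S_g^1$ has $\|e\|_r\le C$. By (3),
$$\delta\le2\mu+C\zeta\|e\|_1\le2\mu+C\zeta\,\delta^{1-1/r}.$$
Young's inequality gives $\delta\le4\mu+C\zeta^r$. Apply Theorem 1. ∎

Under slow sampling, aliases need not be conjugate. They nevertheless form a discrete family of conjugacy classes, as the logarithms of a matrix do.

**Theorem 2 (Finitely many aliases up to conjugacy).** For every aliasing space $\mathscr I$ and every $T_s>0$, there is an integer $Q$ such that the members of $\mathscr I$ with any given sampled map form at most $Q$ conjugacy classes.

*Proof.* Take $\eta$ from Proposition 1 with $\Lambda=a$. By the Arzelà–Ascoli theorem, $\mathscr I$ is covered by finitely many sets of $\|\cdot\|_0$-diameter at most $\eta\kappa a$. Let $Q$ be their number. Two members of one set with the same sampled map are conjugate by Proposition 1. ∎

We can also decide when no change of coordinates is needed. Decrease $c$, if necessary, as specified in the following proof.

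**Theorem 3 (Exact identification).** Let $T_s\le T_0$, and let $f\in\mathscr I$ be $C^\infty$ and satisfy (2) with strict inequalities. Then $f$ has no $C^\infty$ alias in $\mathscr I$ if and only if, for every integer $k\ne0$, the equation
$$[f,z]=\frac{2\pi ik}{T_s}\,z \tag{20}$$
has no nonzero $C^\infty$ complex vector field $z$ on $\mathcal M$ as a solution.

*Proof. Sufficiency.* Let $g\in\mathscr I$ be $C^\infty$ with $\delta(f,g)=0$. The fields $y_t=(S_f^t)^*g$ on $\mathcal M$, $t\ge0$, are $1$-periodic in $t$ and satisfy $\dot y_t=[f,y_t]$. Their Fourier coefficient $\int_0^1e^{-2\pi ikt}y_t\,dt$ solves (20), so it vanishes for $k\ne0$.

Thus $y_t$ is constant, and $u=g-f$ satisfies $(S_f^t)^*u=u$. Lemma 2 gives
$$\|u\|_0\le C\|u\|_0\|u\|_1\le Cc\,\|u\|_0 .$$
Taking $c$ so that $Cc<1$, we obtain $u=0$ on $\mathcal M$.

*Necessity.* Let $z\ne0$ solve (20). Put $w=\operatorname{Re}z$ and $F=S_f^1$. Then $F^*w=w$. Also $[f,w]=-2\pi k\operatorname{Im}z\ne0$, because (20) has no nonzero real solution.

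For small $\sigma$, the map $P_\sigma=S_w^\sigma\circ F$ sends $\mathcal M$ into itself and commutes with $F$. In case (ii) this uses that $F(\mathcal M)$ lies in the interior of $\mathcal M$. The fields $g_\sigma=P_\sigma^*f$ tend to $f$ in $C^\infty$, so their extensions $f+E(g_\sigma-f)$ lie in $\mathscr I$ for small $\sigma$. Moreover,
$$P_\sigma\circ S_{g_\sigma}^1=F\circ P_\sigma=P_\sigma\circ F,$$
so $S_{g_\sigma}^1=F$ on $\mathcal M$. Finally, $\partial_\sigma g_\sigma|_{\sigma=0}=F^*[w,f]=[w,f]\ne0$. Hence $g_\sigma$ is an alias for small $\sigma\ne0$. ∎

## V. Sampling Theorem for Systems With an Approximately Invariant Koopman Subspace

The dictionaries used in Koopman-based identification, including those in several nonlinear experiments of [1], are only approximately invariant. Example (1) shows that an arbitrarily small invariance error can destroy exact identification. The Nyquist bound nevertheless survives up to conjugacy.

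Fix a $C^1$ dictionary $\psi:\mathcal M\to\mathbb C^m$ whose components are linearly independent and whose differential is injective on every tangent space. Fix $\omega,A_0>0$. For $\rho\ge0$, let $\mathscr I_\rho$ consist of those $f\in\mathscr I$ for which some matrix $A$ satisfies
$$\|D\psi\,f-A\psi\|_0\le\rho,\qquad |A|\le A_0,$$
and has all its eigenvalues in the strip $|\operatorname{Im}z|\le\omega$.

**Theorem 4 (Robust Nyquist bound).** For each $T_s<\pi/\omega$ there are $\rho>0$ and $C$, depending on $\mathscr I,\psi,\omega,A_0$ and $T_s$, with the following property. For all $f,g\in\mathscr I_\rho$, some change of coordinates satisfies $\|h^*g-f\|_0\le C\,\delta(f,g)^\theta$. If $\delta(f,g)=0$, then $f$ and $g$ are conjugate.

*Proof.* We use the original units, and constants may depend on the listed data. Let $A$ and $A'$ be the matrices of $f$ and $g$, and let $\delta=\delta(f,g)$. Variation of constants gives $\|\psi\circ S_f^{T_s}-e^{T_sA}\psi\|_0\le C\rho$, and likewise for $g$. Since the components of $\psi$ are linearly independent,
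$$|e^{T_sA}-e^{T_sA'}|\le C(\rho+\delta).$$

The allowed matrices form a compact set. Since $\omega T_s<\pi$, each $T_sA$ is the principal logarithm of its exponential, as in [1], [2]. The principal logarithm is Lipschitz on compact subsets of its domain, so $|A-A'|\le C(\rho+\delta)$. Injectivity of $D\psi$ now gives
$$\|f-g\|_0\le C_4(\rho+\delta). \tag{21}$$

Take $\eta$ from Proposition 1 with $\Lambda=\Omega T_s$, and choose $\rho$ with $C_4\rho\le\eta\kappa V/2$. If $\|f-g\|_0\le\eta\kappa V$, which is always so when $\delta=0$, apply Proposition 1. Otherwise $\|f-g\|_0\le2C_4\delta$, and the identity map suffices because $\delta\le\operatorname{diam}\mathcal M$. ∎

For $\rho=\delta=0$, (21) gives $f=g$. This recovers the sufficiency statement of [1] for a fixed finite-dimensional invariant subspace.

## VI. Examples

*a) The change of coordinates is necessary.* Let $\mathcal M$ be the unit circle and $\psi=e^{i\vartheta}$. Fix any $\mathscr I$, any $\rho>0$ and any $T_s$. In Section II-A, take $m$ large, the angular velocity equal to $2\pi/(mT_s)$, and then $\sigma$ small. Both systems extend to members of $\mathscr I_\rho$, and they are aliases. So conjugacy cannot be replaced by equality in Theorem 1 or Theorem 4.

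*b) The bound $\pi/\omega$ is sharp.* Keep the circle and the dictionary, and let $A_0\ge\omega$. Let $\mathscr I$ contain all uniform rotations of speed at most $\omega$. If $T_s>\pi/\omega$, choose $\alpha$ with $\pi/T_s<\alpha<\min\{\omega,2\pi/T_s\}$. The rotations with velocities $\alpha$ and $\alpha-2\pi/T_s$ lie in $\mathscr I_0$ and share their sampled map. Their periods differ, so they are not conjugate.

Here one may take $\ell=1$ and $V$ a fixed multiple of $\omega$. Thus the order $1/\Omega$ in Theorem 1 cannot be improved in general.

*c) The exponent is nearly optimal for large $r$.* On the circle, let $f$ and $g$ be rotations with velocities $\alpha>0$ and $\alpha+\epsilon$, where $\epsilon>0$. Then $\delta(f,g)\le\epsilon T_s$. Every $h^*g$ has period $2\pi/(\alpha+\epsilon)$, so $\|h^*g-f\|_0\ge\epsilon$. No exponent above $1$ is possible, whereas $\theta\to1$ as $r\to\infty$.

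*d) The Lorenz system.* Consider
$$\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .$$
The function $28x_1^2+10x_2^2+10(x_3-56)^2$ has time derivative
$$-20\big(28x_1^2+x_2^2+\tfrac83x_3(x_3-56)\big),$$
which is negative outside a bounded set. A large sublevel set is therefore a state space of type (ii). After a cutoff, the system belongs to some $\mathscr I$. For $T_s\le T_0$, every $C^\infty$ model in $\mathscr I$ that reproduces its sampled map is $C^\infty$ conjugate to it. No Koopman eigenfunction or invariant subspace needs to be known.

## VII. Conclusion

For a class of vector fields bounded in $C^r$, $r\ge10$, on a closed manifold or a uniformly trapping compact region, one sufficiently small sampling period determines the CT dynamics up to conjugacy. The dependence on the data is Hölder continuous after a change of coordinates, and that change cannot be avoided in general. At slower rates the class contains only finitely many non-conjugate aliases of any system. For a fixed immersive dictionary that is sufficiently close to invariant, the guarantee holds up to the sharp Nyquist bound.

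The results assume full-state measurements. The constant $c$ has not been computed, and the requirement $r\ge10$ comes from the iteration and is not claimed to be optimal. Yorke's bound $2\pi/L$ on the periods of $L$-Lipschitz systems [17] suggests a further question, which we leave open: does $T_s<\pi/L$ alone force two $L$-Lipschitz aliases to be topologically conjugate?
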